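# Best possible convergence rates for the upper order statistics of the Lévy-frailty Marshall-Olkin distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lévy-frailty Marshall-Olkin (LFMO) distribution describes $n$ dependent lifetimes driven by one subordinator. Barrera and Lagos studied the limit laws of its upper order statistics when the subordinator is in the normal domain of attraction of an $\alpha$-stable law, and left the speed of convergence open. We determine the best possible speed. Fix a subordinator in this class and a rank $k$. Whatever the centering and scaling, the Kolmogorov distance from the $k$-th last failure time to its limit law is not $o(r)$, where $r$ equals $(\log n)^{-2}$ for $\alpha<1$, $1/\log\log n$ for $\alpha=1$, $(\log n)^{-(1-1/\alpha)}$ for $1<\alpha<2$, and $(\log n)^{-3/2}$ for finite positive variance. For every $\alpha$ we give a subordinator for which the distance is $O(r)$. The lower bounds need no smoothness, nonlattice or additional moment assumption.

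## 1 Introduction

In this paper we ask how quickly the last failure times of a Lévy-frailty Marshall-Olkin (LFMO) system can approach their limit laws. In the Marshall-Olkin model [12], components are destroyed by shocks that may hit several of them at once. In the LFMO subfamily [11], all components are exposed to one cumulative damage process, a subordinator $S$. Each fails when the damage reaches its own exponential threshold.

Barrera and Lagos [1] showed that the last failure times have normal, stable or Mittag-Leffler limits as the number $n$ of components grows. They proposed these limits as a source of confidence intervals, subject to an analysis of the error. They expected the error to be driven by the limit theorem for $S$, and noted that it could then decay very slowly. For compound Poisson processes with Pareto steps and a finite third moment, they conjectured the rate $O((\log n)^{-1/2})$.

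This leaves the opposite question. How accurate can the approximation be if the subordinator and the norming constants are chosen as favorably as possible?

**Main contributions.** First, we prove a lower bound on the error for each index $\alpha\in(0,2]$ and each fixed rank. It holds along a sequence of values of $n$, for every subordinator satisfying the hypotheses of [1] and all norming constants.

Second, we show by examples that each bound has the right order. The optimal power of $1/\log n$ is discontinuous in $\alpha$. It is $2$ on $(0,1)$, it is $1-1/\alpha$ on $(1,2)$, and it is $3/2$ at $\alpha=2$.

Third, in the normal case we confirm the conjectured rate under a third moment, but show that it is not the best possible. The inverse Gaussian subordinator achieves $(\log n)^{-3/2}$. Any subordinator that does equally well has a finite fifth moment and the first four cumulants of an inverse Gaussian subordinator.

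**Literature review.** Besides [1], the closest limit theorem is that of Gnedin, Iksanov, Negadajlov and Rösler [5] for the last occupied box of the Bernoulli sieve, a discrete-time counterpart of our problem. We use the same reduction to a passage time. Upper bounds for the normal approximation of renewal counts were given by Englund [3] and by Reinert and Yang [14]. Our confirmation of the conjecture is a routine argument of that kind.

The affine growth of the cumulants of renewal counts goes back to Smith [16], and the inversion of cumulant generating functions behind the inverse Gaussian law to Tweedie [17]. Deducing moments from a convergence rate follows an idea of Ibragimov [8]. Rates under optimal norming were studied by Hall for normal maxima [6] and for sums [7], and Rootzén [15] asked which rates are attainable for maxima of iid variables. We know of no earlier determination of the best attainable rate for LFMO order statistics, or for the underlying passage times.

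**Notation.** We write $d_K$ for the Kolmogorov distance and $\Rightarrow$ for convergence in distribution. A law is *of the type* of $Z$ if it is the law of $aZ+b$ with $a>0$. The variable $N$ is standard normal, with distribution function $\Phi$ and density $\varphi$. The variable $\mathbf e_m$ is a sum of $m$ unit exponentials, independent of everything else. Positive constants $c,C$ may change from line to line, and may depend on $S$ and $k$ unless stated otherwise.

**Organization of this paper.** Section 2 describes the model and Section 3 states the main result. Section 4 gives the examples. Section 5 proves the lower bounds, with two lemmas deferred to the appendix.

## 2 Preliminaries

### 2.1 The LFMO distribution

Let $S$ be a subordinator without killing, with $S_0=0$, Lévy measure $\nu$ and Laplace exponent $\Psi(\lambda)=-\log\mathbb Ee^{-\lambda S_1}$. Put $\bar\nu(y)=\nu(y,\infty)$, and let $\kappa_j$ be the $j$-th cumulant of $S_1$ when it exists. We call $S$ *arithmetic* if the whole process takes values in $h\mathbb Z$ for some $h>0$, and we then take $h$ maximal. Otherwise $\Psi(i\xi)\ne0$ for all real $\xi\ne0$.

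**Definition 1.** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent unit exponentials, independent of $S$. The LFMO distribution is the joint law of $T_i=\inf\{t\ge0:S_t\ge\varepsilon_i\}$, $1\le i\le n$.

### 2.2 Order statistics of the LFMO distribution

Throughout, $k\ge1$ is fixed and $T_{n-k+1:n}$ is the $k$-th largest of the $T_i$. Let $W=\log\mathbf e_k$ and $\tau_x=\inf\{t\ge0:S_t+W\ge x\}$, so that
$$F_x(t):=\mathbb P(\tau_x\le t)=\mathbb P(S_t+W\ge x),\qquad t\ge0.\tag{1}$$
Put $\omega(\lambda)=\mathbb Ee^{-\lambda W}=\Gamma(k-\lambda)/\Gamma(k)$. By Stirling's formula, $\omega$ and its derivatives are $O(e^{-3|\xi|/2})$ at $\lambda=i\xi$. The third cumulant of $-W$ is $\gamma=2\sum_{j\ge k}j^{-3}\ge k^{-2}$.

**Proposition 1.** *If $\log n\le x\le\log(n+1)$, then $d_K(T_{n-k+1:n},\tau_x)=O(n^{-1/2})$.*

*Proof.* Condition on $S$ and put $p=e^{-S_t}$. The two distribution functions at $t$ become the probabilities that a Binomial$(n,p)$ and a Poisson$(e^xp)$ variable are at most $k-1$. By Le Cam's inequality these differ by at most $np^2+p$, which settles the case $p\le n^{-3/4}$. For larger $p$, both are bounded by their values at $p=n^{-3/4}$, which are $O(n^{-1/2})$. ∎

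## 3 Main result

We work under the hypotheses of [1].

**Hypothesis (A$_\alpha$).** $\mathbb P(S_1>t)\sim At^{-\alpha}$ as $t\to\infty$, with $A>0$ and $0<\alpha<2$.

**Hypothesis (B).** $0<\operatorname{Var}(S_1)<\infty$. In this case we set $\alpha=2$.

The limit variables are as follows. Let $Z_2=N$. For $1\le\alpha<2$, let $Z_\alpha$ be $\alpha$-stable with skewness $-1$. For $\alpha<1$, let $Z_\alpha=\Sigma^{-\alpha}$, where $\mathbb Ee^{-\lambda\Sigma}=e^{-\lambda^\alpha}$; this is the Mittag-Leffler law. The error under the best norming constants is
$$\Delta_n=\inf_{a>0,\;b\in\mathbb R}d_K\big(T_{n-k+1:n},\,aZ_\alpha+b\big).\tag{2}$$

**Theorem 1.** *Fix $k\ge1$ and a subordinator $S$.*

1. *Under (B), $\limsup_n(\log n)^{3/2}\Delta_n\ge c/k$, where $c>0$ is an absolute constant. If this upper limit is finite, then $\mathbb ES_1^5<\infty$ and*
$$\kappa_1\kappa_3=3\kappa_2^2,\qquad\kappa_1^2\kappa_4=15\kappa_2^3.\tag{3}$$
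2. *Under (A$_\alpha$) with $1<\alpha<2$, $\liminf_n(\log n)^{1-1/\alpha}\max(\Delta_n,\Delta_{n^2})>0$.*
3. *Under (A$_1$), $\liminf_n\Delta_n\log\log n>0$.*
4. *Under (A$_\alpha$) with $0<\alpha<1$, $\limsup_n(\log n)^2\Delta_n>0$.*

*All four orders are attained. For each $\alpha\in(0,2]$ there is a subordinator satisfying the corresponding hypothesis for which $\Delta_n$ is, respectively,*
$$O\big((\log n)^{-3/2}\big),\qquad O\big((\log n)^{-(1-1/\alpha)}\big),\qquad O(1/\log\log n),\qquad O\big((\log n)^{-2}\big).$$

The idea of the proof is that the error has two sources. One accumulates along the path of $S$, and can be removed by tuning $\nu$. The other comes from the crossing of the threshold and does not accumulate. We show that the second cannot be cancelled by the first or by the norming constants.

**Remarks on Theorem 1.**

1. The identities (3) are those satisfied by the cumulants of an inverse Gaussian law.
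2. The rate is not inherited from the limit theorem for $S_t$. The inverse Gaussian subordinator approaches normality only at rate $t^{-1/2}$, yet it gives $(\log n)^{-3/2}$ here. A stable subordinator has no error at all in its own limit theorem, yet part 4 applies to it.
3. Only the type of the limit enters (2). For $\alpha<1$ the correct scale is $(\log n)^\alpha$, as in the proof in [1]; the statement in the arXiv version prints $(\log n)^{1/\alpha}$. For $\alpha=1$, which is grouped there with $\alpha<1$, a centering is needed and the limit is $Z_1$, as in [5, Theorem 2.1(d)].

**Extensions.** We do not treat ranks or subordinators that vary with $n$. Nor do we claim that the upper limits in parts 1 and 4 can be replaced by lower limits.

## 4 Examples

In this section we prove the last assertion of Theorem 1 and then settle the conjecture of [1]. Define
$$\delta(x)=\inf_{a>0,\;b\in\mathbb R}d_K(\tau_x,aZ_\alpha+b).\tag{4}$$
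By Proposition 1, every statement may be proved with a real $x\to\infty$ in place of $\log n$, and $\delta(x)$ in place of $\Delta_n$. A linear change of time does not affect $\delta$ or (3).

We use standard facts on stable laws and their domains of attraction from [4, 9]. In particular, (A$_\alpha$) is equivalent to $\bar\nu(y)\sim Ay^{-\alpha}$. Esseen's inequalities and expansion can be found in [13].

**The case $\alpha=2$.** Take the inverse Gaussian subordinator $S_t=\inf\{y:B_y+y>t\}$, where $B$ is a standard Brownian motion. For $t\ge0$ and $u=(t-y)/\sqrt y$, the law of the maximum of Brownian motion with drift [10] gives
$$\mathbb P(S_t\ge y)=\Phi(u)-e^{2t}\Phi(-u-2\sqrt y).$$
Here $e^{2t}\varphi(u+2\sqrt y)=\varphi(u)$ and $u+2\sqrt y\ge\sqrt y$. Since $\Phi(-z)/\varphi(z)=1/z+O(z^{-3})$, we get, uniformly in $t$,
$$\mathbb P(S_t\ge y)=\Phi(u)-\frac{\varphi(u)}{2\sqrt y}-\frac{\varphi'(u)}{4y}+O(y^{-3/2}).$$
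For $|v|\le y/2$, the Normal$(y+m,y+v)$ distribution function at $y+u\sqrt y$ equals
$$\Phi(u)-\frac{m}{\sqrt y}\varphi(u)+\frac{m^2+v}{2y}\varphi'(u)+O\big((1+|m|+|v|)^3y^{-3/2}\big).\tag{5}$$
So the passage time over $y$ is within $O(y^{-3/2})$ of Normal$(y+\frac12,y-\frac34)$.

Now put $y=x-W$, expand by (5) around $x$, and average over $W$. The event $|W|>x/4$ has exponentially small probability. Up to $O(x^{-3/2})$, the result is the expansion (5) of
$$\text{Normal}\big(x-\mathbb EW+\tfrac12,\;x-\mathbb EW-\tfrac34+\operatorname{Var}W\big).$$
Hence $\delta(x)=O(x^{-3/2})$.

**The case $1\le\alpha<2$.** Let $S$ be compound Poisson, where $\nu$ has density $y^{-1-\alpha}$ on $(1,\infty)$ and an atom of mass $1/(2-\alpha)$ at $1$. Form a stable process $\hat S$ by replacing the unit jumps with compensated jumps of intensity $y^{-1-\alpha}dy$ on $(0,1]$, plus the drift $1/(2-\alpha)$.

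The two exchanged parts have the same mean and variance, so the characteristic exponents of $S$ and $\hat S$ differ by $O(|\xi|^3)$. Both have real part at most $-c|\xi|^\alpha$ on $[-1,1]$. Esseen's smoothing inequality gives $d_K(S_t,\hat S_t)=O(t^{1-3/\alpha}+t^{-1/\alpha})$. Since the density of $\hat S_t$ is $O(t^{-1/\alpha})$, it follows that
$$F_x(t)=\mathbb P(\hat S_t\ge x)+O(t^{-1/\alpha}).$$

For some $Z$ of the type of $Z_\alpha$, the variable $\hat S_t$ has the law of $\kappa_1t-t^{1/\alpha}Z$ if $\alpha>1$, and of $t\log t-tZ$ if $\alpha=1$. In the first case put $b=x/\kappa_1$ and $m=\kappa_1b^{1-1/\alpha}$. In the second, define $b$ by $b\log b=x$ and put $m=\log b$. For $t=b(1+z/m)$ with $|z|\le m/2$, we have $\mathbb P(\hat S_t\ge x)=\mathbb P(Z\le w)$, where respectively
$$w=z(1+z/m)^{-1/\alpha}\qquad\text{or}\qquad w=\frac z{1+z/m}+\log(1+z/m).$$
In both cases $w/z\ge2/3$ and $|w-z|\le C(1+z^2)/m$. The density of $Z$ is $O((1+z^2)^{-1})$ and $b^{-1/\alpha}=O(1/m)$, so $F_x(t)=\mathbb P(Z\le z)+O(1/m)$. Monotonicity extends this to all $z$, because $\mathbb P(|Z|>m/2)=O(1/m)$. Thus $\delta(x)=O(1/m)$, as required.

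**The case $\alpha<1$.** Take $\Psi(\lambda)=\lambda^\alpha$. Then $1-F_x(t)=\mathbb Eg_t(x-W)$, where $g_t(y)=\mathbb P(t^{1/\alpha}\Sigma<y)$. For $y>0$ this is $\mathbb P(y^\alpha Z_\alpha>t)$. If $p$ is the density of $\Sigma$, then $up(u)$ and $u^2p'(u)$ are bounded. Therefore
$$|g_t(y+w)-g_t(y)-wg_t'(y)|\le Cw^2/y^2$$
for all $t,y>0$ and all real $w$. Taking $y=x-\mathbb EW$ and $w=\mathbb EW-W$ gives $\delta(x)=O(x^{-2})$.

These examples are specially tuned. Under a third moment the typical rate is the one conjectured in [1].

**Proposition 2.** *Assume (B) and $\mathbb ES_1^3<\infty$. Then $T_{n-k+1:n}$ is within Kolmogorov distance $O((\log n)^{-1/2})$ of* Normal$(\kappa_1^{-1}\log n,\;\kappa_2\kappa_1^{-3}\log n)$. *If $S_1$ is also nonlattice, then $\Delta_n$ has exact order $(\log n)^{-1/2}$ when $\kappa_1\kappa_3\ne3\kappa_2^2$, and smaller order otherwise.*

*Proof.* Let $\kappa_1=1$ and $\sigma^2=\kappa_2$. By monotonicity it suffices to consider $t=x+u\sigma\sqrt x$ with $|t-x|\le x/2$. For $w=(t-x)/(\sigma\sqrt t)$ we have
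$$\Phi(w)=\Phi(u)-\frac{\sigma u^2\varphi(u)}{2\sqrt x}+O(1/x).$$
Apply the Berry-Esseen theorem to $S_{\lfloor t\rfloor}$ in (1), conditionally on $S_t-S_{\lfloor t\rfloor}+W$. This gives $F_x(t)=\Phi(w)+O(x^{-1/2})$, and hence the first claim. In the nonlattice case Esseen's one-term expansion gives, in the same way,
$$F_x(t)=\Phi(u)+\frac{\varphi(u)}{\sqrt x}\Big(\frac{\kappa_3-3\sigma^4}{6\sigma^3}u^2-\frac{\kappa_3}{6\sigma^3}+\frac{\mathbb EW}\sigma\Big)+o(x^{-1/2}).$$
To first order, a change of norming constants adds $(c_0+c_1u)\varphi(u)$. It can remove the constant term in the bracket, but not the quadratic one. ∎

For the compound Poisson processes simulated in [1], with Pareto tail $y^{-\beta}$ on $[1,\infty)$, we have $\kappa_j=\beta/(\beta-j)$. Under optimal norming, the conjectured order is therefore exact for every $\beta>3$ except $\beta=2+\sqrt{3/2}$.

## 5 Proof of the main result

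### 5.1 Elements of the proof

We detect the error with test functions, using
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le\|f'\|_1\,d_K(X,Y).\tag{6}$$

For part 1 we need an expansion that holds without Cramér's condition. Normalize $\kappa_1=1$ and put
$$\sigma^2=\kappa_2,\qquad s=\sigma\sqrt x,\qquad U_x=(\tau_x-x)/s.$$
Then $U_x\Rightarrow N$, by (1) and the central limit theorem.

Let $\mathcal G$ be the set of functions $f(u)=P(u)e^{-u^2/2}$ with $P$ a real polynomial. For $f\in\mathcal G$ write $g(w)=\mathbb Ef(N+w)$ and $L_j=g^{(j)}(0)$. Every polynomial multiple of $e^{-w^2/4}$ arises as such a $g$, so finitely many $L_j$ can be prescribed freely.

When $\kappa_4<\infty$, let $\Psi_0$ be the Taylor polynomial of $\Psi$ of degree four. Let $\Lambda(\theta)=\theta+\sum_{j\ge2}\Lambda_j\theta^j$ be its inverse near zero, so that
$$\Lambda_2=\frac{\kappa_2}2,\qquad\Lambda_3=\frac{3\kappa_2^2-\kappa_3}6,\qquad\Lambda_4=\frac{15\kappa_2^3-10\kappa_2\kappa_3+\kappa_4}{24}.$$
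Put $\eta_x=|\Lambda_3|x^{-1/2}+|\Lambda_4|x^{-1}+x^{-3/2}$ and
$$R_x(f)=x\int\Big(g(-y/s)-\sum_{j=0}^4\frac{L_j}{j!}(-y/s)^j\Big)\nu(dy).$$

**Lemma 1.** *Assume (B), $\kappa_1=1$ and $\mathbb ES_1^{4.9}<\infty$. There are a constant $D_3$, a sequence $x\to\infty$, and normal variables $N_x^0\Rightarrow N$ such that, along the sequence and for every $f\in\mathcal G$,*
$$\mathbb Ef(U_x)-\mathbb Ef(N^0_x)=c_3L_3+c_4L_4+c_5L_5+R_x(f)+o(\eta_x).\tag{7}$$
*Here $c_3=(x\Lambda_3+D_3)/s^3$, $c_4=x\Lambda_4/s^4$ and $c_5=x\Lambda_5/s^5$. If $\Lambda_3=\Lambda_4=0$, then $D_3\ge\sigma^6/12+\gamma/6$.*

For part 4 the difficulty is that the scaling constant is an unknown function of $x$. The next two lemmas determine it.

**Lemma 2.** *Let $V\ge0$ be nondecreasing on $\mathbb R$ and decay exponentially at $-\infty$. Suppose that, as $x\to\infty$, $V(x+u)-V(x)\to u$ for every $u$, and*
$$\int V(x-u)\,dV(u)=\tfrac12V(x)^2+o(x).$$
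*Then $V(x)-x\to0$.*

**Lemma 3** (local limit theorems of Gnedenko and Stone; see [2, Section 8.4]). *Let $R_m$ be a random walk such that $m^{-1/\alpha}R_m$ converges to a stable law with density $p$. Then, uniformly in $z$,*
$$m^{1/\alpha}\mathbb P(z<R_m\le z+u)=u\,p(zm^{-1/\alpha})+o(1).$$
*This holds for every $u>0$ if the step is nonlattice. It holds for $u\in h\mathbb N$ if the step takes values in $h\mathbb Z$ and has maximal span $h$.*

### 5.2 Proof of Theorem 1

**Proof of part 1.** We may assume $\delta(x)=O(x^{-3/2})$. Choose normal variables $N_x$ with $d_K(U_x,N_x)\le\delta(x)+x^{-2}$. Then $N_x\Rightarrow N$.

The first step is to obtain moments. Put $t=x-\sqrt x\log x$ and $r=2\sqrt x\log x$. Comparison with $N_x$ gives $F_x(t)=O(x^{-3/2})$. Remove from $S_t$ the jumps larger than $r$. What remains has mean at least $t-t\sigma^2/r$ and variance at most $\sigma^2t$. By Chebyshev's inequality, its sum with $W$ exceeds $x-r$ with probability tending to one. The large jumps are independent of this event, so
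$$F_x(t)\ge\tfrac12\big(1-e^{-t\bar\nu(r)}\big)$$
for large $x$. Thus $\bar\nu(r)=O(r^{-5}\log^5r)$, and Lemma 1 applies. From now on $x$ runs along its sequence.

The second step is to prove (3). Let $c_1=\mathbb EN_x^0-\mathbb EN_x$ and $2c_2=\operatorname{Var}N_x^0-\operatorname{Var}N_x$. By (6), (7) and differentiation in the parameters of the normal law,
$$\Big|\sum_{j=1}^5c_jL_j+R_x(f)\Big|\le\|f'\|_1\delta(x)+o(\eta_x+|c_1|+|c_2|).\tag{8}$$
Moreover $R_x(f)=O(\rho_x)$, where
$$\rho_x=x\int\min\{(y/s)^4,(y/s)^5\}\,\nu(dy)=O(x^{-1.45}).$$
Use five test functions for which $(L_1,\dots,L_5)$ runs through the unit vectors. Then (8) gives
$$\sum_{j=1}^5|c_j|=O(\rho_x+x^{-3/2})+o(\eta_x).$$
This forces first $\Lambda_3=0$ and then $\Lambda_4=0$, which is (3). Hence $\eta_x=x^{-3/2}$, the coefficients $c_3,c_4,c_5$ are $O(x^{-3/2})$, and the last term of (8) is $o(\rho_x+x^{-3/2})$.

The third step is the fifth moment. Choose $g(w)=(w^3-w^4)e^{-w^2/4}$. Then $L_1=L_2=0$ and, with $w=y/s$,
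$$R_x(f)=x\int(w^3+w^4)(1-e^{-w^2/4})\,\nu(dy)\ge c\rho_x.$$
So (8) gives $\rho_x=O(x^{-3/2})$. Since $x^{3/2}\rho_x=\sigma^{-5}\int y^4\min(s,y)\,\nu(dy)$, monotone convergence gives $\kappa_5<\infty$.

Finally, fix $f\in\mathcal G$ with $L_3=1$ and $L_1=L_2=L_4=L_5=0$. This choice does not depend on $S$ or $k$. Dominated convergence gives $R_x(f)=o(x^{-3/2})$. By (8) and Lemma 1,
$$\|f'\|_1\limsup_{x\to\infty}x^{3/2}\delta(x)\ge\frac{D_3}{\sigma^3}\ge\frac{\sigma^3}{12}+\frac\gamma{6\sigma^3}\ge\sqrt{\frac\gamma{18}}\ge\frac1{k\sqrt{18}}.\qquad∎$$

**Proof of part 2.** Normalize $\kappa_1=1$. Put $Y_t=t-S_t$, $a=x^{1/\alpha}$ and $\epsilon=a/x$. Let $H_x$ be the distribution function of $Y_x/a$. It converges, together with its first absolute moment, to the law of a strictly stable $Z$ of the type of $Z_\alpha$. Let $p$ be the density of $Z$. The exponent $\chi(\xi)=\log\mathbb Ee^{i\xi Y_1}$ satisfies $|\chi(\xi)|\le C|\xi|^\alpha$ and $\operatorname{Re}\chi(\xi)\le-c|\xi|^\alpha$ on some interval $[-\xi_0,\xi_0]$.

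The first step is to show that, for each $u$,
$$\frac{H_x(u)-F_x(x+au)}\epsilon\longrightarrow\frac{u^2p(u)}\alpha,\tag{9}$$
and that the left side is bounded in absolute value by $C(1+|u|)$. The bound is trivial if $x+au<x/2$. Otherwise $F_x(x+au)=\mathbb P(Y_{x+au}-W\le au)$.

By Esseen's concentration inequality, $\sup_y\mathbb P(y\le Y_t\le y+1)=O(t^{-1/\alpha})$. So for $t\ge x/2$, adding a fixed independent integrable variable to $Y_t$ changes its distribution function by $O(1/a)$. This is $o(\epsilon)$ because $\alpha<2$.

Take an independent integrable $W_0$ whose characteristic function vanishes outside $[-\xi_0,\xi_0]$, and let $G_t$ be the distribution function of $Y_t+W_0$. The numerator in (9) is then $G_x(au)-G_{x+au}(au)+o(\epsilon)$, uniformly. Fourier inversion gives
$$\partial_tG_t(y)=-\frac1{2\pi}\int e^{-i\xi y}\,\frac{\chi(\xi)}{i\xi}\,e^{t\chi(\xi)}\,\mathbb Ee^{i\xi W_0}\,d\xi.$$
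Thus $|\partial_tG_t|\le C/t$. If $t/x\to1$, rescaling $\xi$ and using dominated convergence gives
$$x\,\partial_tG_t(au)\to\partial_\beta\mathbb P(\beta^{1/\alpha}Z\le u)\big|_{\beta=1}=-up(u)/\alpha.$$
Integration in $t$ proves (9) and the bound.

The second step compares the levels $x$ and $2x$. Suppose that $\delta(x)+\delta(2x)=o(\epsilon)$ along a sequence. Note that $H_{2x}(2^{-1/\alpha}u)=(H_x*H_x)(u)$, and put $p_2=p*p$. Applying (9) at both levels, we find distribution functions $P_x,Q_x$ of the type of $Z$ such that
$$\frac{H_x-P_x}\epsilon\to\frac{u^2p(u)}\alpha,\qquad\frac{H_x*H_x-Q_x}\epsilon\to\frac{u^2p_2(u)}{2\alpha}.$$
Both limits are pointwise and dominated by $C(1+|u|)$. By convergence of types, $P_x$ also converges to the law of $Z$ with its first absolute moment.

Now $H_x*H_x-P_x*P_x=(H_x-P_x)*(H_x+P_x)$. For continuous $f\ge0$ with compact support, Scheffé's lemma shows that
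$$\int f(w+v)\,d(H_x+P_x)(v)\to2\,\mathbb Ef(w+Z)\quad\text{in }L^1\big((1+|w|)\,dw\big).$$
We may therefore pass to the limit in the convolution. In the sense of distributions,
$$\frac{Q_x-P_x*P_x}\epsilon\to\frac2\alpha\int v^2p(v)p(u-v)\,dv-\frac{u^2p_2(u)}{2\alpha}=\frac1{2\alpha}\int(2v-u)^2p(v)p(u-v)\,dv.$$
The integral of this function of $u$ is $\mathbb E(Z-Z')^2/(2\alpha)=\infty$, where $Z'$ is an independent copy of $Z$.

On the other hand, $Q_x$ and $P_x*P_x$ are both of the type of $Z$, and both converge to the law with density $p_2$. Their difference is $(c_0+c_1u)p_2(u)+o(|c_0|+|c_1|)$ uniformly in $u$, for some $c_0,c_1$ depending on $x$. Any limit of $(Q_x-P_x*P_x)/\epsilon$ is thus a linear combination of $p_2(u)$ and $up_2(u)$. Both are integrable since $\alpha>1$, a contradiction. ∎

**Proof of part 3.** Put $m(t)=\int_1^t\bar\nu(y)\,dy\sim A\log t$. Then $S_t/t-m(t)$ converges to a $1$-stable law, whose distribution function is continuous and strictly increasing.

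Suppose that $d_K(\tau_x,aZ_1+b)=o(1/\log x)$ along a sequence, with $a,b$ depending on $x$. Since $\tau_x\ge0$ and $\mathbb P(Z_1<-z)\sim c/z$, we must have $b/(a\log x)\to+\infty$. The quantiles $t_1<t_2$ of $aZ_1+b$ of orders $1/3$ and $2/3$ therefore satisfy $t_2/t_1=1+o(1/\log x)$.

Since $F_x(t_i)\to i/3$, formula (1) shows that $t_i\to\infty$ and that $x/t_i-m(t_i)\to z_i$, with $z_1\ne z_2$. In particular $t_i\le x$ eventually, and so $x/t_i=O(\log x)$. But then $x/t_1-x/t_2\to0$ and $m(t_2)-m(t_1)\to0$, which gives $z_1=z_2$. ∎

**Proof of part 4.** Normalize time so that $\Psi(\lambda)\sim\lambda^\alpha$ as $\lambda\downarrow0$, and write $Z=Z_\alpha$. Then $\tau_x/x^\alpha\Rightarrow Z$. The density of $Z$ is continuous and positive on $[0,\infty)$ and decays at least exponentially. Also $\mathbb EZ^z=\Gamma(1+z)/\Gamma(1+\alpha z)$ for $\operatorname{Re}z>-1$. Suppose, for a contradiction, that $\delta(x)=o(x^{-2})$.

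*Step 1: the centering can be dropped.* Choose $a,b$ depending on $x$ with $d_K(\tau_x,aZ+b)=o(x^{-2})$. Then $a\sim x^\alpha$ and $b=o(a)$. If $b<0$, the fact that $\tau_x\ge0$ gives $b/a=o(x^{-2})$. If $b>0$, the same follows from
$$o(x^{-2})=F_x(b)\ge\mathbb P(W>0)\big(1-e^{-b\bar\nu(x)}\big).$$
So we may take $b=0$. Matching medians changes $a$ by a factor $1+o(x^{-2})$. We obtain a nondecreasing function $y(x)\sim x$ such that
$$d_K(\tau_x,y(x)^\alpha Z)=o(x^{-2}).\tag{10}$$

*Step 2: increments of $y$.* We claim that
$$y(x+u)-y(x)\to u\tag{11}$$
for all real $u$ if $S$ is not arithmetic, and for $u\in h\mathbb Z$ if it is.

The variable $R_m=S_{\mathbf e_m}$ is a sum of $m$ iid steps with Laplace transform $1/(1+\Psi)$. The step is nonlattice if $S$ is not arithmetic, and has maximal span $h$ otherwise. Take $m=\lfloor x^\alpha\rfloor$, and let $p$ be the density of $\Sigma$. For $u>0$, Lemma 3 gives
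$$x\,\mathbb P(x<R_m+W\le x+u)\to up(1).$$
By (10), $\mathbb P(R_m+W\le x)=\mathbb P(\mathbf e_m^{1/\alpha}\Sigma\le y(x))+o(x^{-2})$, and likewise at $x+u$. Since $zp(z)$ is bounded and continuous, the density of $\mathbf e_m^{1/\alpha}\Sigma$ is $(p(1)+o(1))/x$ at points asymptotic to $x$. As $p(1)>0$, (11) follows.

*Step 3: smoothing the arithmetic case.* If $S$ is not arithmetic, put $W^*=W$, $X_x=x$ and $v_0=0$.

Otherwise let $\mathbb L=x_0+h\mathbb Z$, where $x_0$ is the median of $W$, and let $U$ be an independent uniform variable on $[0,1]$. Let $\widetilde W$ be $W$ rounded up to $\mathbb L$, and put $W^*=\widetilde W-hU$. Let $X_x$ be $x+hU$ rounded down to $\mathbb L$. Then $\mathbb EX_x=x$, and $\operatorname{Var}X_x$ is periodic in $x$ with average $v_0=h^2/6$. The events $\widetilde W\le x_0$ and $\widetilde W\ge x_0+h$ both have probability $1/2$, so $\operatorname{Var}\widetilde W\ge h^2/4$.

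In both cases,
$$v:=\operatorname{Var}W^*>v_0.$$
Translating $W$ only translates the level $x$, so we may assume $\mathbb EW^*=0$. Define $\tau_x^*$ and $\omega_*$ as before, with $W^*$ in place of $W$. Then $\tau^*_x$ has the law of $\tau_{X_x}$. With $Y_x=y(X_x)$ independent of $Z$, we have
$$d_K(\tau_x^*,Y_x^\alpha Z)=o(x^{-2}).\tag{12}$$

*Step 4: identification of $y$.* Put $\psi=\Psi^{1/\alpha}$. For $j=1,2$ and real $x$, define
$$V_j(x)=\frac{\mathbb E(\tau^*_x)^{j/\alpha}}{\Gamma(1+j/\alpha)}=\int_0^\infty\mathbb P(S_t+W^*\le x)\,\frac{t^{j/\alpha-1}}{\Gamma(j/\alpha)}\,dt.$$
Then $\int e^{-\lambda x}dV_j(x)=\omega_*(\lambda)\psi(\lambda)^{-j}$ for $0<\lambda<1$. So $V_j$ decays exponentially at $-\infty$, and
$$\int V_1(x-u)\,dV_1(u)=\mathbb EV_2(x-W^*).$$

The exponential Markov inequality at $\lambda=1/x$ gives $\mathbb P(\tau_x^*>t)\le Ce^{-ct/x^\alpha}$. Together with (12), this yields
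$$V_j(x)=\mathbb EY_x^j/j!+O(x^{j-2}\log^{j/\alpha}x).$$
By (11), $\operatorname{Var}Y_x$ is bounded and $V_1(x+u)-V_1(x)\to u$ for all real $u$. It follows that, for all real $x$ and $u$,
$$|V_1(x+u)-V_1(x)|\le C(1+|u|),\qquad\big|V_2(x)-\tfrac12V_1(x)^2\big|\le C(1+|x|)^{1/2}.$$
Since $\mathbb EW^*=0$, dominated convergence gives $\mathbb EV_2(x-W^*)=\frac12V_1(x)^2+o(x)$. Lemma 2 now shows that $V_1(x)-x\to0$. Consequently $Y_x-X_x\to0$ uniformly.

Write $o^*(\lambda^q)$ for a function whose $j$-th derivative is $o(\lambda^{q-j})$ as $\lambda\downarrow0$, for every $j\ge0$. We have $\omega_*=1+o^*(\lambda)$ and
$$\frac{\lambda\omega_*}\psi=1+\lambda^2\int e^{-\lambda x}\big(V_1(x)-\max(x,0)\big)dx=1+o^*(\lambda).$$
Therefore
$$\psi(\lambda)=\lambda+\rho(\lambda),\qquad\rho=o^*(\lambda^2).\tag{13}$$

*Step 5: the contradiction.* We compute a weighted average of $(Y_x-x)^2$ in two ways.

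Let $\chi(z)=z^je^{-(\log z)^2}$ with $j\ge0$ an integer. Write $\chi(z)=\int z^{iu}\hat\chi(u)\,du$, where $\hat\chi$ has Gaussian decay, and define
$$f(t)=\int t^{iu/\alpha}\,\hat\chi(u)\,\frac{\Gamma(1+iu)}{\Gamma(1+iu/\alpha)}\,du,\qquad f(0)=0.$$
Then $\mathbb Ef(z^\alpha Z)=\chi(z)$. The gamma ratio and its derivatives grow at most exponentially. So $w\mapsto f(e^w)$ is a Schwartz function, and $\|f'\|_1<\infty$. For every $\beta>0$,
$$\int_{\mathbb R}e^{-\lambda x}\,\mathbb Ef(\beta^\alpha\tau_x^*)\,dx=\frac{\omega_*}\lambda\int_0^\infty e^{-t\psi^\alpha}\,d_tf(\beta^\alpha t)=\frac{\omega_*\psi}\lambda\int_0^\infty e^{-z\psi}\chi(\beta z)\,dz.\tag{14}$$
The first equality follows from (1) and Fubini's theorem. The second is the same computation for the stable subordinator with $W=0$, at the argument $\psi$.

Apply (14) to $\chi(z)$, $z\chi(z)$ and $z^2\chi(z)$. Differentiate in $\lambda$ four, three and two times respectively, and then set $\beta=\lambda$. By (6) and (12), replacing $\tau^*_x$ with $Y_x^\alpha Z$ in an $m$-th derivative costs $o(\lambda^{1-m})$ for $m\ge2$. Levels below a fixed large $x_1$ contribute $O(1)$. Combining the three identities gives
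$$\int_{x_1}^\infty e^{-\lambda x}x^2\,\mathbb E\big[(x-Y_x)^2\chi(\lambda Y_x)\big]dx=\int_0^\infty\chi(\lambda z)\,\partial_\lambda^2(\partial_\lambda+z)^2\Big[\frac{\omega_*\psi}\lambda e^{-z\psi}\Big]dz+o(\lambda^{-3}).\tag{15}$$
By Step 4, the left side equals $\lambda^{-3}\big(v_0\int_0^\infty w^2e^{-w}\chi(w)\,dw+o(1)\big)$.

On the right side, the bracket is $e^{-\lambda z}G$, where by (13)
$$G=\omega_*\,(1+\rho/\lambda)\,e^{-z\rho}=1+\frac{v\lambda^2}2+\frac\rho\lambda-z\rho+\text{remainder}.$$
A product of two $o^*(\lambda)$ terms is $o^*(\lambda^2)$. So for $m\le4$, the $m$-th $\lambda$-derivative of the remainder is $o(\lambda^{2-m})e^{\lambda z/2}$, uniformly in $z\ge0$. Also $(\partial_\lambda+z)^2[e^{-\lambda z}G]=e^{-\lambda z}\partial^2_\lambda G$.

Put $B_0=v+(\rho/\lambda)''$ and $B_1=\rho''$. The right side of (15) is then $\lambda^{-3}\big(\int_0^\infty Q_\lambda(w)e^{-w}\chi(w)\,dw+o(1)\big)$, with
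$$Q_\lambda(w)=-\frac{B_1}\lambda w^3+(B_0+2B_1')w^2-\lambda(2B_0'+B_1'')w+\lambda^2B_0''.$$
Thus the cubic $Q_\lambda(w)-v_0w^2$ is asymptotically orthogonal to $1,w,w^2,w^3$ for the weight $e^{-w-(\log w)^2}$. The Gram matrix is invertible, so the coefficients of this cubic tend to zero. In particular,
$$\rho''=o(\lambda),\qquad v+(\rho/\lambda)''+2\rho'''\to v_0.$$
The first relation and (13) give $\rho'=o(\lambda^2)$ and $\rho=o(\lambda^3)$, hence $(\rho/\lambda)''\to0$. The second then gives $\rho'''\to(v_0-v)/2\ne0$. This contradicts $\rho''=o(\lambda)$. ∎

## Appendix

A non-arithmetic subordinator can be extremely close to a succession of ever finer lattices. We first select levels at which this causes no harm. Define $\|\xi\|\ge0$ by
$$\|\xi\|^2=\mathbb E\big|e^{i\xi S_{\mathbf e_1}}-1\big|^2=\frac{2\big(\operatorname{Re}\Psi(i\xi)+|\Psi(i\xi)|^2\big)}{|1+\Psi(i\xi)|^2}.\tag{16}$$
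The function $\|\cdot\|$ is even, continuous and subadditive. Put $\ell=\log x$. Call $\xi$ a *resonance* at level $x$ if $|\xi|\le2\ell$ and $\|\xi\|\le\ell/\sqrt x$.

**Lemma 4.** *Let $S$ be non-arithmetic. There are a sequence $x\to\infty$ and numbers $\zeta=\zeta(x)\to\infty$ such that $\|\zeta\|\le e^{\zeta/10}/x$ and every resonance lies within $O(\ell/\sqrt x)$ of $\zeta\mathbb Z$.*

*Proof.* Here $\|\xi\|>0$ for $\xi\ne0$, and $\|\xi\|\ge c|\xi|$ on $[-1,1]$. Put $H(\xi)=\log(2/\|\xi\|)\ge0$, $K=\limsup_{\xi\to\infty}H(\xi)/\xi$, and $P(y)=y+\sqrt y$.

If $K<\infty$, choose $\zeta\to\infty$ with $H(\zeta)/\zeta\to K$. If $K=\infty$, choose $\zeta\to\infty$ so that $\zeta$ maximizes $P(H(\xi))/\xi$ over $[1,\zeta]$. In both cases define $x$ by $\ell=H(\zeta)+\zeta/20$. The bound on $\|\zeta\|$ then holds for large $\zeta$.

Let $\xi$ be a resonance, let $j\zeta$ be the nearest multiple of $\zeta$, and put $\xi'=|\xi-j\zeta|\le\zeta/2$. If $j\ne0$ then $|j|\zeta\le4\ell$, so $\|j\zeta\|\le4\ell x^{-3/5}$. In any case $\|\xi'\|\le2\ell/\sqrt x$ for large $x$. It therefore suffices to show that eventually $\xi'<1$.

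Suppose that $\xi'\ge1$ along a subsequence. We have $H(\xi')\ge\ell/2-\log\ell$, and so $\xi'\to\infty$. If $K<\infty$, then
$$H(\xi')/\xi'\ge(\ell-2\log\ell)/\zeta\to K+1/20,$$
contrary to the definition of $K$. If $K=\infty$, then for large $\ell$,
$$P(H(\xi'))/\xi'\ge2P(\ell/2-\log\ell)/\zeta>P(\ell)/\zeta\ge P(H(\zeta))/\zeta,$$
contrary to the choice of $\zeta$. ∎

**Proof of Lemma 1.** Put $b=\sigma^2/2$ and $\check f(z)=\int e^{-zu}f(u)\,du$, which is a polynomial multiple of $e^{z^2/2}$. Then
$$g(w)=\frac1{2\pi i}\int_{i\mathbb R}e^{zw+z^2/2}\check f(z)\,dz,\qquad L_j=\frac1{2\pi i}\int_{i\mathbb R}z^je^{z^2/2}\check f(z)\,dz.$$

*Inversion.* From (1),
$$F_x(t)-F_x(0)=\frac1{2\pi}\int e^{i\xi x}\omega(i\xi)\,\frac{1-e^{-t\Psi(i\xi)}}{i\xi}\,d\xi.$$
Since $|\Psi(i\xi)|\le|\xi|$, we may differentiate in $t$ and obtain
$$\mathbb Ef(U_x)=\frac1{2\pi}\int e^{i\xi x}\omega(i\xi)\frac{\Psi(i\xi)}{i\xi}J(\Psi(i\xi))\,d\xi+O(e^{-x}),\qquad J(\theta)=\int_0^\infty e^{-t\theta}f\Big(\frac{t-x}s\Big)dt.\tag{17}$$

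If $S$ is not arithmetic, take $x$ from Lemma 4. If $S$ is arithmetic, take $x\in h\mathbb Z$ and put $\widetilde W=h\lceil W/h\rceil$, so that $1-F_x(t)=\mathbb P(S_t+\widetilde W\le x)$. Inversion on the lattice then gives (17) with the integral over $[-\pi/h,\pi/h]$, provided that we redefine
$$\omega(\lambda)=\frac{\lambda h}{1-e^{-\lambda h}}\,\mathbb Ee^{-\lambda\widetilde W}.$$

*Localization.* Let $\operatorname{Re}\theta\ge0$. Since $|J(\theta)|\le Cs$, the range $|\xi|>2\ell$ contributes $O(x^{-2})$ to (17). If $|\theta|\ge x^{-1/4}$, repeated integration by parts shows that $J(\theta)$ is smaller than any power of $1/x$. If $|\theta|\le x^{-1/4}$, extending the integral to $\mathbb R$ gives
$$J(\theta)=se^{-x\theta}\check f(s\theta)+O(e^{-cx}).$$
The main term has modulus at most $x^C\exp\{-cx(\operatorname{Re}\theta+|\theta|^2)\}$.

By (16), frequencies that are not resonances therefore contribute $O(x^{-2})$ in total. We may keep only the intervals $|\xi-j\zeta|\le C\ell/s$ with $|j|\zeta\le2\ell+1$. In the arithmetic case $\|\xi\|\ge c|\xi|$ on $[-\pi/h,\pi/h]$, so only $j=0$ is needed.

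Put $\Omega(\lambda)=\omega(\lambda)/\lambda$, $q(z)=z\check f(z)$ and $\lambda=z/s$. The $j$-th interval contributes
$$I_j=\frac{e^{ij\zeta x}}{2\pi is}\int_{-iC\ell}^{iC\ell}e^{x(\lambda-\Psi(ij\zeta+\lambda))}\,\Omega(ij\zeta+\lambda)\,q\big(s\Psi(ij\zeta+\lambda)\big)\,dz.$$
In the expansions below we suppress polynomial factors in $|z|$, which are absorbed by the Gaussian decay of the integrands.

*The central interval.* We have
$$\Psi_0(\lambda)-\Psi(\lambda)=\int\Big(e^{-\lambda y}-\sum_{j=0}^4\frac{(-\lambda y)^j}{j!}\Big)\nu(dy)=O(|\lambda|^{4.9}).$$
So $I_0$ equals the same integral with $\Psi_0$ in place of $\Psi$, plus $R_x(f)+O(x^{-1.95})$.

In the integral with $\Psi_0$, take $s\Psi_0(\lambda)$ as the new variable $z$. The new contour lies within $O(\ell^2/s)$ of the imaginary segment. By Cauchy's theorem it can be moved back at a cost $O(e^{-c\ell^2})$. The integral becomes
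$$\frac1{2\pi i}\int_{-iC\ell}^{iC\ell}\exp\big\{x\Lambda(z/s)-xz/s+D(z/s)\big\}\check f(z)\,dz,$$
where
$$D(\theta)=\log\frac{\omega(\Lambda(\theta))\,\theta\Lambda'(\theta)}{\Lambda(\theta)}=\sum_{j\ge1}D_j\theta^j.$$
The exponent is
$$\frac{z^2}2+\frac{D_1z}s+\frac{D_2z^2}{s^2}+c_3z^3+c_4z^4+c_5z^5+O(x^{-2}).$$
Hence (7) holds with $I_0$ in place of $\mathbb Ef(U_x)$, where $N_x^0$ has mean $D_1/s$ and variance $1+2D_2/s^2$.

*The other intervals.* For $j\ne0$ put
$$K_j=|j|e^{\zeta/10}=O(\ell x^{1/5}),\qquad\theta_j=\Psi(ij\zeta),\qquad\mu_j=\int y(1-e^{-ij\zeta y})\,\nu(dy).$$
Since $\|j\zeta\|\le K_j/x$, formula (16) gives $\theta_j=O(K_j/x)$ and
$$\int|1-e^{-ij\zeta y}|^2\nu(dy)=2\operatorname{Re}\theta_j=O(K_j^2/x^2).$$
By the Cauchy-Schwarz inequality and $\kappa_4<\infty$, we get $\mu_j=O(K_j/x)$ and
$$\Psi(ij\zeta+\lambda)-\Psi(\lambda)=\theta_j-\int(1-e^{-ij\zeta y})(1-e^{-\lambda y})\,\nu(dy)=\theta_j-\lambda\mu_j+O(|\lambda|^2K_j/x).$$
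Consequently,
$$x\big(\lambda-\Psi(ij\zeta+\lambda)\big)=-x\theta_j+\frac{z^2}2+\frac1s\Big(x\mu_jz-\frac{\kappa_3z^3}{6\sigma^2}\Big)+O(K_j/x),$$
$$s\Psi(ij\zeta+\lambda)=z+s\theta_j-bz^2/s+O(K_j/x).$$

Expand the integrand to first order and integrate the term containing $q'$ by parts. With $\Omega$ and $\Omega'$ evaluated at $ij\zeta$, this gives
$$I_j=\frac{e^{ij\zeta x-x\theta_j}}s\Big\{\Omega L_1+\frac{\Omega'+\Omega\,(x\mu_j-s^2\theta_j+2b)}sL_2+\frac{\Omega\Lambda_3}{\sigma^2s}L_4+O\big(e^{-|j|\zeta}K_j^2/x\big)\Big\}.$$
Now $|e^{-x\theta_j}|\le1$, both $\Omega$ and $\Omega'$ are $O(e^{-|j|\zeta})$, and $\sum_{j\ne0}e^{-|j|\zeta}K_j^2\to0$. Therefore
$$\sum_{j\ne0}I_j=\beta_1L_1+\beta_2L_2+o(\eta_x),$$
where $\beta_1=o(x^{-1/2})$ and $\beta_2=o(1/x)$ do not depend on $f$. They are real by the symmetry $j\mapsto-j$.

A normal variable with mean $m=O(x^{-1/2})$ and variance $1+v$, where $v=O(1/x)$, gives $f$ the expectation
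$$L_0+mL_1+\tfrac12(m^2+v)L_2+\big(\tfrac16m^3+\tfrac12mv\big)L_3+O(x^{-2}).$$
So we can absorb $\beta_1L_1+\beta_2L_2$ into $N_x^0$, with error $o(x^{-3/2})$, by changing $m$ by $o(x^{-1/2})$ and $v$ by $o(1/x)$. This proves (7).

*The bound on $D_3$.* Suppose that $\Lambda_3=\Lambda_4=0$, so that $\Lambda(\theta)=\theta+b\theta^2+O(\theta^5)$. Let $\gamma_j$ be the $j$-th derivative of $\log\omega$ at zero. Then
$$D_3=\tfrac73b^3+b\gamma_2+\tfrac16\gamma_3.$$
If $S$ is not arithmetic, then $\gamma_2>0$ and $\gamma_3=\gamma$, and the bound follows.

If $S$ is arithmetic, put $\tilde v=\operatorname{Var}\widetilde W$. Then $\gamma_2=\tilde v-h^2/12$, and $\gamma_3$ is the third central moment of $-\widetilde W$. The centered versions of $W$ and $\widetilde W$ differ by at most $h$, so $\gamma\le\gamma_3+3h\tilde v+h^3$. Also $2b=\int y^2\nu(dy)\ge h\int y\,\nu(dy)=h$. Hence
$$D_3\ge\tfrac73b^3-\tfrac1{12}bh^2-\tfrac16h^3+\big(b-\tfrac h2\big)\tilde v+\tfrac16\gamma\ge\tfrac23b^3+\tfrac16\gamma=\frac{\sigma^6}{12}+\frac\gamma6.\qquad∎$$

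**Proof of Lemma 2.** Define $\widetilde V(x)=\int_{-1/2}^{1/2}V(x+u)\,du$ for $x\ge1$. Let $\widetilde V$ vanish on $(-\infty,0]$ and be linear on $[0,1]$. Then $\widetilde V-V\to0$ and $\widetilde V'\to1$. The measure $d(V+\widetilde V)$ has bounded mass on unit intervals, so
$$\int(V-\widetilde V)(x-u)\,d(V+\widetilde V)(u)=o(x).$$
Thus $\widetilde V$ satisfies the same convolution relation as $V$, and we may assume $V=\widetilde V$.

Put $m_x=V(x)/x\to1$ and $g_x(u)=V(u)-m_xu$ for $0\le u\le x$. Then $g_x$ vanishes at both endpoints and $\int_0^x|g_x'|=o(x)$. The convolution relation becomes
$$2m_x\int_0^xg_x(u)\,du+\int_0^xg_x(x-u)g_x'(u)\,du=o(x).$$
Define $r(x)=V(x)-\frac2x\int_0^xV=-\frac2x\int_0^xg_x$. It follows that
$$|r(x)|\le o(1)\big(1+\sup|g_x|\big).$$
The derivative of $x^{-2}\int_0^xV$ is $r(x)/x^2$. Hence
$$g_x(u)=r(u)-\frac uxr(x)-2u\int_u^x\frac{r(w)}{w^2}\,dw,$$
and so $\sup|g_x|\le4\sup_{(0,x]}|r|$. The two inequalities show first that $r$ is bounded, and then that $r(x)\to0$. Finally, $x^{-2}\int_0^xV\to1/2$, so
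$$V(x)-x=r(x)-2x\int_x^\infty\frac{r(w)}{w^2}\,dw\to0.\qquad∎$$
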